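# An Integer Threshold for Robust Safety of Analytic Control-Affine Systems under Intermittent Sensor Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the timing of sensor attacks limits safety. The plant is real analytic and control affine, the input set and the safe set are compact, and safety must hold for some positive bound on disturbances, noise, and the initial estimation error. An attacker overwrites part of the output for at most $T_a$ seconds at a time, pauses for at least $T_{na}$ seconds, and may go undetected for $\Delta\le T_a$ seconds. We prove that the largest set of initial states from which safety can be enforced depends on $(T_a,T_{na},\Delta)$ only through the integer $k=1+\lfloor\Delta/T_{na}\rfloor$. It equals the set obtained with a sensor that reports $k$ values, one of which is correct. No observability is assumed for this. For plants that are observable from the full output, membership in the set is equivalent to the existence of a control barrier function on $k$ copies of the plant. Linear plants and an exactly solved pointing problem show that every integer threshold occurs.

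## I. Introduction

A feedback loop can be made unsafe by an attacker who blocks or falsifies its measurements. Such attackers are often limited in time, since jamming costs energy and compromised devices are eventually restored. The designer then needs to know which attack schedules can be survived, and from which states.

Jimenez Leudo, Garg, Sanfelice, and Cardenas [1] pose this question for linear plants under Denial-of-Service (DoS) attacks whose times are known. They combine a switching observer with a control barrier function (CBF) [2]. Their condition is sufficient: the estimation error must contract during a pause at least as much as it grows during an attack. They leave nonlinear dynamics, noise, and inexact knowledge of the attack times open. Sufficient bounds on DoS duration are also available for nonlinear stability [3]. For linear stability with known attack times, Feng and Tesi [4] show that a resetting predictor removes the dependence of such bounds on the plant. Jovanov and Pajic [5] treat falsified data in linear systems when the defender enforces integrity intermittently.

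Other work limits the number of attacked sensors rather than the attack times [6], [7]. Closest to us, Tan, Ong, Tabuada, and Ames [8], [9] impose a CBF inequality at every state that is consistent with the data. For nonlinear plants whose state cannot be determined, their guarantee requires that these inequalities remain jointly feasible. To our knowledge, no necessary and sufficient condition is known for nonlinear safety under time-limited sensor attacks.

In this paper, we add a detection delay $\Delta$ to the attack model of [1]. We consider real-analytic control-affine plants with compact input and safe sets, and require safety under all sufficiently small perturbations. The contributions are as follows.

- Each initial state has a number $k^*\in\{0,1,\dots,\infty\}$ such that safety is enforceable **if and only if $\Delta<k^*T_{na}$** (Theorem 1). In particular, if detection takes less than $T_{na}$, then attacks of any bounded length cost no initial state. The perturbation level that we guarantee is polynomial in $e^{-T_a}$ and in the distance from $\Delta$ to the next multiple of $T_{na}$.
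- For observable plants, $k^*\ge k$ if and only if a CBF exists on $k$ copies of the plant (Theorem 2). This game with partial information thus has an exact finite-dimensional certificate.
- For detectable linear plants, $k^*\in\{0,1,\infty\}$. For a rigid body with a keep-out cone of half-angle $\alpha<\pi/2$, we have $k^*=\lceil\pi/\alpha\rceil-1$ throughout the interior of the safe set.

The controllers establish existence, and we make no claim about their computational cost.

Several ideas are borrowed. An adversary who imitates several transmitters is familiar from list decoding [10]. Our probing input is a version, for tuples of states, of Sussmann's universal input [11], obtained by a dimension count like Sontag's [12]. Barrier functions are built from perturbed reachable sets in [13]. The strategy in the pointing example resembles a haven in graph searching [14].

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, and $\mathrm{co}$ for the convex hull. For a tuple $z=(z_1,\dots,z_k)$ of states, $\|z\|=\max_i|z_i|$. The undisturbed solution from $x$ with input $u$ is $\phi(t,x,u)$, and it is applied to tuples entrywise.

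## II. Preliminaries

We use three standard facts.

**(F1)** [15] The germs of real-analytic functions along a closed cube in $\mathbb R^N$ form a Noetherian ring.

**(F2)** [16] Call a set or function *definable* if it is given by a first-order formula in polynomials and analytic functions restricted to closed cubes. The dimension of a definable set does not increase under projection. It is at most the dimension of the projection plus the largest dimension of a fiber. A definable subset of $\mathbb R^N$ has dimension less than $N$ exactly when its interior is empty. A positive definable function of $\lambda\in(0,1)$ exceeds some power of $\lambda$ near zero.

**(F3)** [17] Consider a smooth control-affine system with compact input set $\mathcal U$. Suppose that at each point of a compact set $Q$, some $u\in\mathrm{co}\,\mathcal U$ gives a velocity in the contingent cone of $Q$. Then, from each point of $Q$, some measurable $\mathrm{co}\,\mathcal U$-valued input keeps the state in $Q$. Moreover, on bounded time intervals, solutions with $\mathrm{co}\,\mathcal U$-valued inputs are uniform limits of solutions with $\mathcal U$-valued inputs and the same initial state.

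## III. Problem Formulation

### A. System Model

The plant is

$$
\dot x=f(x,u)+d,\qquad y_s=h_s(x)+v_s,\qquad y_v=h_v(x)+v_v, \tag{1}
$$

where $x\in\mathbb R^n$, $u\in\mathcal U\subset\mathbb R^m$, and $f(x,u)=f_0(x)+\sum_iu_if_i(x)$. The output $y_s$ is secured and $y_v$ is vulnerable. We write $h=(h_s,h_v)$ and allow $h_s=0$. The safe set is $S\subset\mathbb R^n$. The following assumption holds throughout.

**Assumption 1.** The maps $f_0,\dots,f_m$ and $h$ are real analytic on $\mathbb R^n$. The sets $\mathcal U$ and $S$ are nonempty and compact.

Fix closed cubes $K_0\supset S$ and $K\supset K_0+2\mathbb B$.

### B. Attack Model

A *channel* is a set $\mathscr C$ of pairs $(y_v,r)$ of measurable signals on $\mathbb R_{\ge0}$. The signal $r$ is what the controller may receive when $y_v$ is sent.

Let $T_a,T_{na}>0$ and $\Delta\in[0,T_a]$. In the *attack channel* $\mathscr A=\mathscr A(T_a,T_{na},\Delta)$, the signal $r=(y_a,a)$ consists of a measurement and a binary alarm. A pair belongs to $\mathscr A$ if there is a possibly empty set of attack times $\mathcal T_a=\bigcup_i[t_1^i,t_2^i)$ such that

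- $t_2^i-t_1^i\le T_a$ and $t_1^{i+1}-t_2^i\ge T_{na}$;
- $y_a=y_v$ and $a=0$ outside $\mathcal T_a$;
- $a=1$ on each interval $[t_1^i+\Delta,t_2^i)$.

The signals are otherwise arbitrary. Times outside $\mathcal T_a$ are called *clean*. The case $\Delta=0$ gives known attack times, as in [1]. The case $\Delta=T_a$ means that there is no detector.

In the *list channel* $\mathscr L_k$, the received signal is $r=(r_1,\dots,r_k)$. The only constraint is that $y_v(t)\in\{r_1(t),\dots,r_k(t)\}$ for every $t$. Thus $\mathscr L_1$ is the channel without attacks.

### C. Problem Statement

A *controller* has a period $\tau>0$. At time $j\tau$, it chooses a measurable $\mathcal U$-valued input on $[j\tau,(j+1)\tau)$ as an arbitrary function of the *data* $(y_s,r)$ on $[0,j\tau)$.

**Definition 1 (Robust safety).** Fix a nominal initial state $x_0$, a channel $\mathscr C$, and a controller. A *$\delta$-solution* is a solution of (1) on a bounded interval $[0,t^*]$, with data on $[0,t^*)$, such that

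- $|x(0)-x_0|$, $|d|$, $|v_s|$, and $|v_v|$ are at most $\delta$;
- $(y_v,r)$ is the restriction of a pair in $\mathscr C$;
- $u$ is the controller's response to the data.

The controller is *$\delta$-safe* if all $\delta$-solutions stay in $S$. We let $\mathcal X(\mathscr C)$ be the set of $x_0$ that admit a $\delta$-safe controller for some $\delta>0$, and put $\mathcal X_k=\mathcal X(\mathscr L_k)$.

**Problem (⋆).** Determine $\mathcal X(\mathscr A(T_a,T_{na},\Delta))$, and construct a safe controller for each of its points.

**Remark 1.** Causal feedback that reacts continuously gains nothing. Delaying its output by a small $\tau$ puts it in the class above. The time shift changes the initial state and the outputs by $O(\tau)$, which is absorbed by halving $\delta$. Similarly, under a $2\delta$-safe controller, a small translate of a $\delta$-solution is a $2\delta$-solution with the same data. Hence $\delta$-solutions stay in $\mathrm{int}\,S$.

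### D. Proposed Solution

We compare $\mathscr A$ with $\mathscr L_k$, where

$$
k=1+\lfloor\Delta/T_{na}\rfloor. \tag{2}
$$

The attacker can show $k$ trajectories in turn, each for $T_{na}$ seconds, without raising an alarm. With $k+1$ trajectories, two must share clean time, and a short probing input then tells them apart if any input can. This yields an observer with $k$ estimates. We use the estimates to synthesize the data of one channel from the data of the other, so that a controller for either channel serves for both.

## IV. List Observer Design

### A. Analysis of the Attack Timing

**Definition 2.** A channel is *$k$-ambiguous*, with constants $W\ge\mu>0$, if the following holds. Whenever $k+1$ of its pairs $(y^0,r^0),\dots,(y^k,r^k)$ satisfy $r^0=\dots=r^k$ on a window $[t,t+W)$, the window contains an interval of length $\mu$ at each point of which two of the signals $y^i$ coincide.

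**Lemma 1.** The channel $\mathscr L_k$ is $k$-ambiguous with $W=\mu=1$. For $k$ as in (2), the channel $\mathscr A$ is $k$-ambiguous with

$$
W=2T_a+3T_{na},\qquad \mu=\frac{kT_{na}-\Delta}{k+1}.
$$

*Proof.* The first claim is the pigeonhole principle. For the second, note that $0<2\mu\le T_{na}$. It suffices to find two of the $k+1$ attack schedules that share a clean interval of length $\mu$ in the window.

Put $t'=t+\Delta+T_{na}$. Schedule $0$ has a clean interval $[s_0-T_{na},s_0)\subset[t',t+W)$. Indeed, take $[t',t'+T_{na})$ if it is clean, and otherwise start at the end of an attack that meets it. At time $s=s_0-\mu$ the common alarm is off.

If another schedule is clean at $s$, then it is clean on $[s-\mu,s)$ or on $[s,s+\mu)$, and so is schedule $0$.

Otherwise, each schedule $i\ge1$ is in an attack that began at some $s_i\in(s-\Delta,s]$. Its interval $[s_i-T_{na},s_i)$ is clean and lies in the window. Two of the numbers $s_0,\dots,s_k$ differ by at most $(\Delta+\mu)/k=T_{na}-\mu$, so their clean intervals overlap in length at least $\mu$. ∎

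### B. Analysis of the Outputs

Since the plant need not be observable, we measure the distance between states through their outputs. Let $\mathcal O$ consist of the components of $h$ and all their iterated Lie derivatives along the fields $f(\cdot,u)$, $u\in\mathcal U$.

By (F1), the ideal generated on $K\times K$ by the functions $g(x)-g(x')$, $g\in\mathcal O$, is generated by finitely many of them. Stack the corresponding $g$, together with $h$, into a map $\Theta$. Define $\Theta_s$ in the same way from $h_s$, and set

$$
\rho(x,x')=|\Theta(x)-\Theta(x')|,\qquad \rho_s(x,x')=|\Theta_s(x)-\Theta_s(x')|.
$$

These are pseudometrics on $K$. We have $\rho(x,x')\ge|h(x)-h(x')|$, and $\rho(x,x')=0$ exactly when all functions in $\mathcal O$ agree at $x$ and $x'$. The analogous statements hold for $\rho_s$.

**Lemma 2.** There is $L>0$ with the following property. Let $x,x'$ solve (1) in $K$ on an interval $I$, with a common $\mathrm{co}\,\mathcal U$-valued input and integrable disturbances $d,d'$. Let $\varrho$ be $\rho$, $\rho_s$, or the Euclidean distance. Then, for all $s,t\in I$,

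$$
\varrho(x(t),x'(t))\le e^{L|t-s|}\Big(\varrho(x(s),x'(s))+L\int_I(|d|+|d'|)\Big).
$$

*Proof.* For $u\in\mathcal U$, the components of

$$
D\Theta(x)f(x,u)-D\Theta(x')f(x',u)
$$

belong to the ideal above. They are therefore bounded by a multiple of $\rho(x,x')$. The expression is affine in $u$, and each point of $\mathrm{co}\,\mathcal U$ is an affine combination, with bounded coefficients, of finitely many fixed points of $\mathcal U$. One multiple thus serves all $u\in\mathrm{co}\,\mathcal U$. Apply Gronwall's inequality to $\Theta(x)-\Theta(x')$, forward or backward in time. The other two cases are identical. ∎

For a tuple $\mathbf x=(x^0,\dots,x^k)\in K^{k+1}$, define

$$
\begin{aligned}
E(\mathbf x)&=\max_{i,j}\rho_s(x^i,x^j)+\min_{i\ne j}\rho(x^i,x^j),\\
G(\mathbf x)&=\sum_{i<j}|h_s(x^i)-h_s(x^j)|^2+\prod_{i<j}|h_v(x^i)-h_v(x^j)|^2 .
\end{aligned}
$$

Ambiguity forces $G$ to be small on some interval. The next lemma provides an input under which this forces $E$ to be small.

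**Lemma 3.** There are $q\ge1$ and $\lambda_0>0$ such that, for each $\lambda\in(0,\lambda_0]$, some piecewise constant *pulse* $w:[0,\ell]\to\mathcal U$ with $\ell\le\lambda$ satisfies

$$
\mathbf x\in K_0^{k+1},\ E(\mathbf x)\ge\lambda\quad\Longrightarrow\quad\max_{t\in[0,\ell]}G(\phi(t,\mathbf x,w))\ge\lambda^q .
$$

*Proof.* For a word $\omega\in\mathcal U^l$, let $\phi_\omega(s,\mathbf x)$ be the result of applying its letters for durations $s\in\mathbb R^l$. This map is analytic for $s$ near $0$. The iterated Lie derivatives of $h$ are Taylor coefficients at $s=0$ of the maps $h\circ\phi_\omega$.

If $E(\mathbf x)>0$, then $G\circ\phi_\omega(\cdot,\mathbf x)$ is a nonzero germ for some $\omega$. This is immediate if some $\rho_s(x^i,x^j)>0$. Otherwise, each factor of the product in $G$ is a nonzero germ for some word. All factors are then nonzero for the concatenation of these words, and so is their product.

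Apply (F1) to the Taylor coefficients of all the maps $G\circ\phi_\omega$, viewed as functions of $\mathbf x\in K^{k+1}$. It follows that finitely many words suffice for all $\mathbf x$ with $E(\mathbf x)>0$. Let $\omega$ be their concatenation, of length $l\ge1$.

Put $N=n(k+1)$. Apply $\omega$ in $N+1$ consecutive blocks, with durations $s\in[0,\tau]^{l(N+1)}$, where $\tau$ is so small that solutions from $K_0$ stay in $K$. Let $\Gamma(s,\mathbf x)$ be the sum of the values of $G$ at the ends of the blocks.

Fix $\mathbf x\in K_0^{k+1}$ with $E(\mathbf x)>0$. By Lemma 2, $E$ stays positive along its solutions. Given the earlier blocks, the vanishing of $G$ at the end of a block is thus a nontrivial analytic equation in the $l$ durations of that block. By (F2), the zero set of $\Gamma(\cdot,\mathbf x)$ has dimension at most $(l-1)(N+1)$. Hence

$$
\dim\{(s,\mathbf x):E(\mathbf x)>0,\ \Gamma(s,\mathbf x)=0\}\le l(N+1)-1 .
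$$

So there are arbitrarily small $s$ for which $\Gamma(s,\mathbf x)>0$ whenever $E(\mathbf x)>0$. By compactness, the definable function

$$
\lambda\mapsto\sup_{\sum s_i\le\lambda}\ \min\Big\{1,\ \inf\{\Gamma(s,\mathbf x):\mathbf x\in K_0^{k+1},\ E(\mathbf x)\ge\lambda\}\Big\}
$$

is positive. By (F2), it exceeds $(N+1)\lambda^q$ for some $q$ and all small $\lambda$. ∎

### C. Bound on the Number of Estimates

Consider a $k$-ambiguous channel, and decrease $\mu$ if needed so that $\mu\le1$. Take $T\ge\max\{1,W\}$, put $t_j=jT$, and call $[t_j,t_{j+1}]$ an *epoch*. Below, $C$ denotes numbers of the form $e^{cT}$, where $c$ depends only on the plant, $S$, and $k$, and may change from line to line.

Given an input $u$ on an epoch, let $u^\sharp$ be obtained by overwriting $u$ with the pulse of Lemma 3, started every $\mu/3$ seconds.

**Lemma 4.** For $\varepsilon\in(0,1]$, put $\lambda=\varepsilon\mu/C$ and $\delta=\lambda^{q+1}$, with $C$ large enough. Suppose that $u^\sharp$ is applied on an epoch.

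1. Every solution of (1) with $|d|\le\delta$ satisfies $\int|\dot x-f(x,u)|\le\varepsilon$ over any part of the epoch on which it lies in $K$.
2. Let $P\ne\emptyset$ consist of values, at the end of the epoch, of $\delta$-solutions that have common data and stay in $S$. Then some $z\in P^k$ satisfies

$$
\min_i\rho(x,z_i)\le\varepsilon,\qquad\max_i\rho_s(x,z_i)\le\varepsilon\qquad\text{for all }x\in P. \tag{3}
$$

For $x_0\in S$, (3) also holds with $P=x_0+\delta\mathbb B$ and $z=(x_0,\dots,x_0)$.

*Proof.* The pulses occupy time at most $4T\lambda/\mu$, which gives item 1. The final assertion holds because $\Theta$ and $\Theta_s$ are Lipschitz on $K$.

For item 2, take $k+1$ of the solutions, with repetitions allowed. The interval given by Definition 2 contains a whole pulse. Throughout that pulse, all values of $h_s$ agree to within $2\delta$, and at each time two values of $h_v$ do. So $G=O(\delta)$ along these solutions, and also along the undisturbed solutions that start from the same points at the beginning of the pulse. This is less than $\lambda^q$ when $C$ is large.

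By Lemma 3, $E<\lambda$ at the beginning of the pulse. Lemma 2 then gives $E\le\varepsilon$ on $P^{k+1}$. Thus $P$ has $\rho_s$-diameter at most $\varepsilon$, and any subset of $P$ with pairwise $\rho$-distances greater than $\varepsilon$ has at most $k$ points. List a maximal such subset, with repetitions, as $z$. ∎

## V. Observer-Based Feedback Law Design

### A. The Largest Set of Initial Conditions

The next lemma transfers a controller from one channel to another. Estimates can disappear or split between epochs, and the synthetic data must remain admissible for every plausible trajectory across these changes.

**Lemma 5.** Let $\mathscr C$ be $k$-ambiguous, with $\mu$ and $T$ as above. Let $\mathscr C_0$ be either $\mathscr L_k$, or an attack channel with $(k-1)T_{na}\le\Delta$. In the second case, let $T$ be a multiple of $kT_{na}$. If $x_0$ admits a $\delta_0$-safe controller $\kappa_0$ over $\mathscr C_0$, with $0<\delta_0\le1$, then it admits a $\delta$-safe controller over $\mathscr C$ with $\delta=(\delta_0\mu/C)^{q+1}$.

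*Proof.* We use Lemma 4 with $\varepsilon=\delta_0/C$, where this $C$ is fixed in Step 3. The controller has period $T$ and is defined by induction on the epochs. The induction hypothesis is that, up to time $t_j$, all $\delta$-solutions and all the predictors defined below stay in $S$. It holds for $j=0$ because $\delta\le\delta_0$.

*Step 1: The controller.* Let $P_j$ be the set of values at $t_j$ of all $\delta$-solutions with the received data. If it is empty, apply any input. Otherwise choose $z^j\in P_j^k$ satisfying (3).

For $j\ge1$, order the entries of $z^j$ as follows. Each entry is the endpoint of a $\delta$-solution whose value at $t_{j-1}$ is within $\rho$-distance $\varepsilon$ of some $z^{j-1}_p$. Call one such index $p$ the *parent* of the entry. Order the entries so that, for each parent $p$, position $p$ holds one of its children. This is possible because different parents have different children.

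On the coming epoch, simulate $\kappa_0$ in closed loop with the *predictors*

$$
\dot\zeta_i=f(\zeta_i,u),\qquad\zeta_i(t_j)=z_i^j,\qquad i=1,\dots,k,
$$

continuing the synthetic data of the earlier epochs as follows.

- The secured output is $h_s(\zeta_1)$.
- If $\mathscr C_0=\mathscr L_k$, the list is $(h_v(\zeta_1),\dots,h_v(\zeta_k))$.
- Otherwise, cut time into *slots* of length $T_{na}$, labeled cyclically $1,\dots,k$. In slots labeled $i$, supply $y_a=h_v(\zeta_i)$ and $a=0$.

The simulation is defined at least until a predictor reaches $\partial K$. We show below that this never happens. The simulation then produces an input $u$ on the whole epoch, and the plant receives $u^\sharp$.

Let $t^*\in[t_j,t_{j+1}]$ be a time up to which the predictors stay in $K$. Call a curve $x$ on $[0,t^*]$ a *candidate* if it is a $\delta$-solution with the received data on $[0,t_j]$, stays in $K$, and satisfies $\int_{t_j}^{t^*}|\dot x-f(x,u)|\le\varepsilon$. By Lemma 4, the same integral bound holds on each earlier epoch. We claim that every candidate has $x(t^*)\in S$.

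*Step 2: The synthetic data fit every candidate.* By (3) and Lemma 2, $\rho_s(x,\zeta_1)\le C\varepsilon$ throughout. Also, each epoch has an index $i$ with $\rho(x,\zeta_i)\le C\varepsilon$ on that epoch. If $\mathscr C_0=\mathscr L_k$, the synthetic data are therefore admissible for $x$ with noise at most $C\varepsilon$.

For the attack channel we need one index that serves two consecutive epochs. Let $1\le l\le j$. Choose an entry of $z^l$ within $\rho$-distance $\varepsilon$ of $x(t_l)$, and let $p$ be its parent. This entry and $z_p^l$ are both children of $p$. By Lemma 2, both are within $\rho$-distance $C\varepsilon$ of $\zeta_p(t_l^-)$. Hence $x(t_l)$ is within $\rho$-distance $C\varepsilon$ of both $\zeta_p(t_l^-)$ and $\zeta_p(t_l)$. Lemma 2, applied backward and forward, gives $\rho(x,\zeta_p)\le C\varepsilon$ on both epochs adjacent to $t_l$, up to time $t^*$.

Call a slot *good* if $|y_a-h_v(x)|\le C\varepsilon$ on its part before $t^*$. Any $k$ consecutive slots carry all labels and lie within two consecutive epochs, so one of them is good. Declare the maximal runs of other slots to be attacks. They last at most $(k-1)T_{na}\le\Delta\le T_a$, they are separated by at least $T_{na}$, and they require no alarm. So the synthetic data are again admissible for $x$ with noise at most $C\varepsilon$.

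*Step 3: Every candidate is safe.* Let $\psi$ solve

$$
\dot\psi=-\psi+\dot x-f(x,u),\qquad\psi(0)=0 .
$$

Since $T\ge1$, the integral bounds give $|\psi|\le3\varepsilon$. Put $\tilde x=x-\psi+\psi(t^*)$. Then

$$
\tilde x(t^*)=x(t^*),\qquad|\tilde x-x|\le6\varepsilon,\qquad\dot{\tilde x}=f(x,u)+\psi .
$$

By Step 2, $\tilde x$ with the synthetic data is a $C\varepsilon$-solution for $\kappa_0$ over $\mathscr C_0$. This $C$ depends on neither $j$ nor $\varepsilon$. Taking $\varepsilon=\delta_0/C$ gives $x(t^*)\in S$.

*Step 4: The induction.* Each predictor, preceded by a $\delta$-solution ending at $z_i^j$, is a candidate. So the predictors stay in $S$ and never reach $\partial K$. By Lemma 4, every $\delta$-solution is a candidate on the new epoch for as long as it stays in $K$. It therefore stays in $S$. ∎

We can now state the first main result.

**Theorem 1.** Suppose that Assumption 1 holds. For all $T_a,T_{na}>0$ and $\Delta\in[0,T_a]$,

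$$
\mathcal X(\mathscr A(T_a,T_{na},\Delta))=\mathcal X_k,\qquad k=1+\lfloor\Delta/T_{na}\rfloor .
$$

In addition:

1. Let $k^*(x_0)=\sup\{l:x_0\in\mathcal X_l\}$, with $\sup\emptyset=0$. Then $x_0\in\mathcal X(\mathscr A)$ if and only if $\Delta<k^*(x_0)\,T_{na}$.
2. There are $c_1,c_2>0$, depending only on the plant, $S$, and $k$, with the following property. If $x_0$ admits a $\delta_0$-safe controller over $\mathscr L_k$, with $0<\delta_0\le1$, then it admits a $\delta$-safe controller over $\mathscr A$ with

$$
\delta=c_1\Big(\delta_0\,\min\{1,\,kT_{na}-\Delta\}\,e^{-T_a}\Big)^{c_2}.
$$

*Proof.* By Lemma 1, both channels are $k$-ambiguous, and (2) gives $(k-1)T_{na}\le\Delta$. Lemma 5 therefore applies in both directions.

Padding a list shows that $\mathcal X_1\supset\mathcal X_2\supset\cdots$. So $x_0\in\mathcal X_k$ exactly when $k\le k^*(x_0)$, which is item 1.

For item 2, we may assume that $T_{na}\le T_a+1$. Indeed, lowering a larger $T_{na}$ to this value enlarges the channel and changes neither $k=1$ nor the minimum. Now use Lemma 5 with $\mathscr C_0=\mathscr L_k$, $T=5T_a+3$, and $\mu=\min\{1,kT_{na}-\Delta\}/(k+1)$. ∎

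**Remark 2.** The theorem concerns safety for some $\delta>0$. For a prescribed $\delta$, the attack length matters, and an exponential factor in item 2 is unavoidable. For $\dot x=x+u+d$ with $h_s=0$, two solutions with the same data can separate by $\delta(e^{T_a}-1)$ during one attack.

**Remark 3.** The theorem fails for $C^\infty$ plants. Let a securely measured state $\xi\in\mathbb R^2$ have the unit circle as an attracting cycle of unit speed. Add a scalar state with $\dot z=z+u$, $|u|\le1$, and let $S$ be an annulus around the cycle times $[-1,1]$. Let $h_v=\chi(\xi)z$, where $\chi$ is smooth and is nonzero on the annulus exactly in an open sector of angle $1$. Without attacks, correcting $z$ once per turn is robustly safe from $z=0$, $|\xi|=1$. With $(T_a,T_{na},\Delta)=(2,1,0)$, the attacker hides every passage through the sector, and the unstable state is never measured.

### B. Barrier-Based Feedback Law Synthesis

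It remains to characterize $\mathcal X_k$. For a tuple $z$, put $F(z,u)=(f(z_1,u),\dots,f(z_k,u))$. The tuples that the secured output cannot tell apart form the set

$$
M_k=\{z\in S^k:\rho_s(z_i,z_1)=0\text{ for all }i\}.
$$

**Definition 3.** A Lipschitz function $B:(\mathbb R^n)^k\to\mathbb R$ is a *$k$-point CBF* for $x_0$ if, for some $\gamma>0$:

- **(B1)** $B(x_0,\dots,x_0)<0$ and $\{B<0\}\subset S^k$.
- **(B2)** $B(z_{\sigma(1)},\dots,z_{\sigma(k)})\le B(z)$ for every $z$ and every map $\sigma$ of $\{1,\dots,k\}$ into itself.
- **(B3)** Each $z\in M_k$ with $B(z)<0$ admits $u\in\mathrm{co}\,\mathcal U$ with

$$
\liminf_{s\downarrow0}\frac{B(z+sF(z,u))-B(z)}{s}\le-B(z)-\gamma .
$$

The maps in (B2) need not be permutations. They account for an attacker who abandons one false trajectory and starts a new one next to another plausible state.

**Assumption 2.** The functions in $\mathcal O$ separate the points of $S$.

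This is observability from the full output. It places no condition on $h_s$ alone.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold. The following are equivalent.

**(a)** $x_0\in\mathcal X_k$.

**(b)** There is a $k$-point CBF for $x_0$.

**(c)** There are $T\ge1$, $\varepsilon_0>0$, and a set $\mathcal W\subset S^k$ containing $(x_0,\dots,x_0)$ such that each $z\in\mathcal W\cap M_k$ admits an input $u:[0,T]\to\mathcal U$ for which

- $\phi(t,z_i,u)+\varepsilon_0\mathbb B\subset S$ for all $i$ and all $t\in[0,T]$;
- $\mathcal W$ contains every $k$-tuple each of whose entries is within $\varepsilon_0$ of some entry of $\phi(T,z,u)$.

Assumption 2 is needed only for (c)⇒(a).

*Proof.* (a)⇒(b). Take a $2\delta$-safe controller over $\mathscr L_k$. Let $\mathcal R$ be the set of all tuples $(x_1(t),\dots,x_k(t))$, where $t\ge0$ and the $x_i$ are $\delta$-solutions on $[0,t]$ with common data. Let $L$ be a Lipschitz constant on $K$ for $h$ and all $f(\cdot,u)$. Put

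$$
\gamma=\min\Big\{1,\frac{\delta}{L+1}\Big\},\qquad V(z)=\inf_{z'\in\mathcal R}\|z-z'\|,\qquad B=V-\gamma .
$$

Translating a $\delta$-solution by at most $\gamma$ gives a $2\delta$-solution, so (B1) holds. The set $\mathcal R$ is closed under the substitutions in (B2), so (B2) holds.

Let $z\in M_k$ and $z'\in\mathcal R$ satisfy $\|z-z'\|<\gamma$, where $z'$ is reached at time $t$. Continue the closed loop after $t$ with the data

$$
y_s=h_s(\zeta_1),\qquad r=(h_v(\zeta_1),\dots,h_v(\zeta_k)),
$$

where $\zeta(s)$ is the undisturbed solution from $z$ under the controller's input. By Lemma 2, all $h_s(\zeta_i)$ are equal. Hence the curves

$$
x_i(t+s)=\zeta_i(s)+e^{-s}(z_i'-z_i)
$$

extend the given $\delta$-solutions with common data, for as long as the $\zeta_i$ stay in $S+\mathbb B$. This time has a positive lower bound independent of $z'$. Thus $V(\zeta(s))\le e^{-s}\|z-z'\|$.

Moreover, $\zeta(s)=z+sF(z,\bar u)+O(s^2)$ uniformly, where $\bar u\in\mathrm{co}\,\mathcal U$ is the mean input. For each small $s$, choose $z'$ with $\|z-z'\|\le V(z)+s^2$. Let $s\downarrow0$ along a sequence on which $\bar u$ converges. Since $V$ is Lipschitz, the limit input satisfies (B3).

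(b)⇒(c). Choose $b_0\in(-\gamma,0)$ with $B(x_0,\dots,x_0)\le b_0$. Put $\mathcal W=\{B\le b_0\}$ and $T=1$. Consider the system $\dot z=F(z,u)$, $\dot b=-b-\gamma$ and the compact set

$$
Q=\{(z,b):z\in M_k,\ B(z)\le b,\ -\gamma\le b\le b_0\}.
$$

By (B1) and Lemma 2, solutions from $M_k$ stay in $M_k$ while $B<0$. Together with (B3), this gives the tangency condition of (F3) on $Q$. So each $z\in\mathcal W\cap M_k$ has a solution, with a $\mathrm{co}\,\mathcal U$-valued input, along which

$$
B(z(t))\le-\gamma+e^{-t}(b_0+\gamma).
$$

Let $\Lambda$ be a Lipschitz constant of $B$ for the norm $\|\cdot\|$, and choose $\varepsilon_0$ with

$$
2\Lambda\varepsilon_0<\min\{-b_0,\ (1-e^{-1})(b_0+\gamma)\}.
$$

By (F3), some $\mathcal U$-valued input $u$ tracks $z(t)$ to within $\varepsilon_0$ on $[0,1]$. If each entry of $z'$ is within $\varepsilon_0$ of an entry of $\phi(t,z,u)$, then (B2) gives $B(z')\le B(z(t))+2\Lambda\varepsilon_0$. This is negative for all $t$, and at most $b_0$ for $t=1$. Both parts of (c) follow.

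(c)⇒(a). Apply Lemma 4 to $\mathscr L_k$ with this $T$. By Assumption 2 and compactness, there is $\eta=\eta(\varepsilon)$, tending to $0$ with $\varepsilon$, such that the following holds. If $P\subset S$ and $z\in P^k$ satisfy (3), then the set of entries of some $\bar z\in M_k$ is within Hausdorff distance $\eta$ of $P$.

At time $t_j$, the controller selects such a tuple $\bar z^j$ for the set $P_j$ of states consistent with the data, starting with $\bar z^0=(x_0,\dots,x_0)$. If $\bar z^j\in\mathcal W$, it applies $u^\sharp$, where $u$ is given by (c).

By Lemmas 2 and 4, every $\delta$-solution then remains within $C(\eta+\varepsilon)$ of one of the curves $\phi(t-t_j,\bar z^j_i,u)$ while it is in $K$. Choose $\varepsilon$ so that $C(\eta+\varepsilon)+\eta\le\varepsilon_0$. Then all $\delta$-solutions stay in $S$ on the epoch, and $\bar z^{j+1}\in\mathcal W$. Induction completes the proof. ∎

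## VI. Examples

### A. Linear Plants

Let $f$ be linear with state matrix $A$, and let $h_s(x)=H_sx$, $h_v(x)=H_vx$, and $h(x)=Hx$. Let $\mathcal V$ be the set $\mathcal X_1$ obtained when $h$ is replaced by the full state.

**Proposition 1.** Suppose that $(H,A)$ is detectable. Then $\mathcal X_1=\mathcal V$. For $k\ge2$, we have $\mathcal X_k=\mathcal V$ if $(H_s,A)$ is detectable, and $\mathcal X_k=\emptyset$ otherwise.

*Proof.* Noisy outputs can be computed from a noisy state, so $\mathcal X_k\subset\mathcal X_1\subset\mathcal V$. Conversely, a Luenberger observer for a detectable pair, started at $x_0$, supplies the state with error $O(\delta)$. This proves both equalities with $\mathcal V$.

If $(H_s,A)$ is not detectable, then $A$ is not Hurwitz on the unobservable subspace of this pair. That subspace therefore contains an unbounded curve $\xi$ with $\xi(0)=0$ and $|\dot\xi-A\xi|\le\delta$. Let $x$ be the undisturbed closed-loop solution with the list $(H_vx,H_v(x+\xi))$. Then $x+\xi$ is a $\delta$-solution with the same data, and the two cannot both stay in $S$. ∎

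The example in [1] is a double integrator with secured velocity, $T_a=1.6$, and $T_{na}=0.047$. With any compact input set, it has $k^*=1$ on $\mathcal V$. If $\Delta<0.047$, all of $\mathcal V$ is robustly safe for every $T_a$. If $\Delta\ge0.047$, no state is.

### B. Pointing with a Keep-Out Cone

A rigid body must keep the sun at an angle of at least $\alpha\in(0,\pi/2)$ from a unit vector $\nu$ fixed in the body. The sun direction in body coordinates obeys

$$
\dot x=u\times x+(1-|x|^2)x+d,\qquad|u|\le1,\qquad h_v(x)=x,\qquad h_s=0 .
$$

The radial term only normalizes $x$. The safe set is

$$
S=\{x\in\mathbb R^3:\tfrac12\le|x|\le2,\ \angle(x,\nu)\ge\alpha\}.
$$

The controller must prevent the plausible sun directions from encircling $\nu$. Call a subset of the unit sphere *large* if it lies in no open hemisphere.

**Lemma 6.** Let $k\ge2$ and $0<\beta<\pi/k$, and let $Z$ be a nonempty set of at most $k$ points of the sphere. Then $\{p:\angle(p,Z)>\beta\}$ has exactly one large component, denoted $O_\beta(Z)$.

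*Proof.* We use two classical facts.

First, a closed spherical curve of length less than $2\pi$ lies in an open hemisphere [18].

Second, consider finitely many compact convex semialgebraic sets, each lying in an open hemisphere. If their union separates two points, then so does a closed geodesic polygon with at least three sides that lie in pairwise distinct sets. Indeed, such polygons generate the first mod 2 homology of the union by the nerve theorem [19], and Alexander duality [20] applies.

*Uniqueness.* Two components are separated by a polygon with at most $k$ sides, each of length at most $2\beta$. This polygon lies in an open hemisphere. Large components meet the complement of that hemisphere, which is connected and misses the polygon. So at most one component is large.

*Existence.* Start with the closed caps of radius $\beta$ around the points of $Z$. Whenever two caps meet and their radii sum to less than $\pi/2$, replace them by a cap that contains both and has that sum as its radius. We end with caps $Q_i$ whose radii are less than $\pi/2$ and sum to less than $\pi$. It suffices to find a large component of their complement.

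Two caps that still meet have radii summing to at least $\pi/2$. Hence the intersection graph has no two disjoint edges, and its only possible cycle is a single triangle.

If this cycle exists, choose a point in each of its three pairwise intersections. These points span a solid triangle of perimeter less than $2\pi$, which lies in an open hemisphere. Its sides lie in the caps, and the set of choices is connected. So the uncovered points inside the triangle do not depend on the choice.

Take a great circle that misses one such triangle, or any great circle if there is no cycle. The caps cover less than $2\pi$ of its length, so it contains an uncovered point $p$. This point lies in none of the triangles.

Suppose that the component of $p$ lies in an open hemisphere $\mathcal H$. Then the convex sets $Q_i\cap\overline{\mathcal H}$ separate $p$ from the center of the opposite hemisphere. By the second fact, so does the boundary of one of the triangles above, contained in $\overline{\mathcal H}$. That triangle must contain $p$, a contradiction. ∎

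Uniqueness gives a monotonicity property. If $0<\beta'\le\beta$, and $Z'$ has at most $k$ points, each within angle $\beta-\beta'$ of $Z$, then

$$
O_\beta(Z)\subset O_{\beta'}(Z'). \tag{4}
$$

**Proposition 2.** For this plant, $\mathcal X_k=\mathrm{int}\,S$ if $k\alpha<\pi$, and $\mathcal X_k=\emptyset$ otherwise. Hence robust safety is enforceable from an interior state if and only if

$$
\Delta<\big(\lceil\pi/\alpha\rceil-1\big)\,T_{na}.
$$

*Proof.* Let $R(t)$ be the rotation generated by $u$, with $R(0)=I$. Without disturbances, directions are rotated by $R(t)$, and norms obey $\dot\theta=(1-\theta^2)\theta$.

Suppose that $k\alpha\ge\pi$ and that some controller is $2\delta$-safe. Move $k$ unit vectors $\xi_i(t)$ at speed $\delta/2$ from $x_0/|x_0|$ to its antipode, along equally spaced meridians. With $\theta(0)=|x_0|$, the curves $x_i=\theta R\xi_i$ are $\delta$-solutions for the list $(x_1,\dots,x_k)$. By continuity, $R^\top\nu$ lies at some time on the same parallel as the $\xi_i$. It is then within angle $\pi/k\le\alpha$ of one of them. So some $x_i$ leaves $\mathrm{int}\,S$, contradicting Remark 1.

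Now let $k\alpha<\pi$ and $x_0\in\mathrm{int}\,S$. Since $2\alpha<\pi$, we may assume $k\ge2$. We verify condition (c) of Theorem 2. Choose $\alpha<\beta'<\beta<\pi/k$ with $\beta'<\angle(x_0,\nu)$, and a compact interval $J\subset(\frac12,2)$ with $1$ and $|x_0|$ in its interior. Let $\mathcal W$ consist of the tuples with norms in $J$ whose set $Z$ of directions satisfies $\nu\in O_{\beta'}(Z)$. It contains $(x_0,\dots,x_0)$.

For a tuple in $\mathcal W$, (4) gives a path in $O_{\beta'}(Z)$ from $\nu$ to $O_\beta(Z)$. Fix a cover of the sphere by $N$ open caps of diameter $(\beta'-\alpha)/2$. A shortest chain of those caps that meet the path yields a polygonal path with the same endpoints. It has length at most $N$ and stays at angle at least $(\alpha+\beta')/2$ from $Z$.

Steer $R^\top\nu$ along this path in time $T=N$, which is possible with $|u|\le1$. All $k$ solutions stay in $S$ with a uniform margin. At time $T$, their norms lie in a fixed compact subset of $\mathrm{int}\,J$, and $\nu\in O_\beta(R(T)Z)$. By (4), condition (c) holds for small $\varepsilon_0$. The last assertion follows from Theorem 1. ∎

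For instance, with $\alpha=40^\circ$ and no detector, robust safety is possible exactly when $T_a<4T_{na}$. As $\alpha$ varies, $k^*$ takes every integer value from $2$ on.

## VII. Conclusion and Future Work

For real-analytic control-affine plants with compact input and safe sets, an intermittent sensor attack restricts robust safety exactly as much as a sensor that reports $1+\lfloor\Delta/T_{na}\rfloor$ candidate values. The remaining timing information affects the size of the tolerable perturbations, but not the set of initial states. Under observability, a barrier function on that many copies of the plant is an exact certificate.

Open questions include the best exponent in Theorem 1, the largest safe set for a prescribed disturbance level, and the efficient computation of $k$-point barrier functions.
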